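# Selecting markers for the partial area under the ROC curve with an unknown monotone link and locally dependent discrete markers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Screening panels are often built by ranking markers on the partial area under the ROC curve (pAUC) and then combining the highest ranked. It has been unclear when a panel that is nearly optimal at low false positive rates can be found without searching over subsets. The closest guarantee concerns the full area and requires the markers to be independent within both classes.

**Results:** We consider $p$ discrete markers whose likelihood ratio is an unknown nondecreasing function of an unknown additive score. Among controls, the markers form a Markov random field on a known graph of bounded degree, with bounded interactions and a mixing property. No sparsity, smoothness or minimum signal is assumed.

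For fixed $\varepsilon$ and small $\alpha$, a boosting algorithm selects $O(k\log(1/\alpha))$ markers. With high probability, no $k$ further markers can raise their optimal sensitivity by more than $\varepsilon$ at any false positive rate of at least $\alpha$. This order of size is optimal for that guarantee. The running time is linear in the size of the data, and the number of cases is polynomial in $k$ and logarithmic in $p$ and $1/\alpha$. By contrast, ranking or forward selection by the pAUC can need of order $\alpha^{-1+1/k}$ markers.

**Conclusions:** Under this model, small contingency tables suffice to find one panel that is within $\varepsilon$ of every panel of $k$ markers at all false positive rates of at least $\alpha$. The guarantee concerns the information in the panel. Fitting its final score is a separate step.

## Background

A screening test must work at a low false positive rate (FPR), and it can use only a few of the markers measured in a discovery study. Komori and Eguchi [1] approach this task in two stages. They keep the markers ranked highest by the pAUC filter of Pepe et al. [2], and then boost an additive score to maximize the pAUC. Their theory concerns the second stage, whose ideal target is the likelihood ratio [3]. It leaves open whether the first stage retains the right markers.

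The markers that are best individually need not be best together [4], and under unrestricted dependence the subsets can be ordered in almost any way [5]. Stepwise selection by the pAUC has been proposed for binormal markers [6]. The closest guarantee that we know is due to Chen et al. [7]. They show that the optimal area under the ROC curve (AUC) is a submodular function of the panel when markers are independent within both classes. Forward selection then attains a fraction $1-1/e$ of the best possible gain.

Related guarantees exist for mutual information under conditional independence [8], for linear regression [9], and for likelihoods with restricted strong concavity [10]. They concern a single overall criterion, not the ROC curve at each small FPR. Screening theory for additive models assumes that the relevant markers are few and visible marginally [11].

We prove a selection guarantee for the ROC curve itself, for a monotone additive likelihood ratio and discrete markers that are locally dependent among controls. Submodularity fails in this setting. It is replaced by an inequality that bounds the joint value of any $k$ unselected markers by $\sqrt{k}$ times a locally measurable signal, whatever the link.

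Several ingredients come from earlier work. Removing subjects once their score crosses a threshold is the idea behind WaldBoost [12]. Comparing a marker with its conditional distribution underlies conditional randomization tests [13]. The use of Khintchine's inequality for threshold functions goes back to Gotsman and Linial [14]. Our mixing arguments adapt couplings for Markov fields [15,16].

The Methods section gives the model, the algorithm and the main theorem. The Results and Discussion section gives lower bounds and comparisons with other selection rules. All proofs are in the additional files that follow the Conclusions.

## Methods

### ROC curve of a panel

Let $X=(X_1,\dots,X_p)$, where each marker takes at most $q$ values. Examples are genotypes and expression levels cut at fixed thresholds. Write $P_0,P_1$ for the distributions of controls and cases, and $E_0,E_1$ for their expectations. We assume that $P_0$ gives every configuration positive probability, and put $\Lambda=P_1/P_0$.

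A *panel* is a set $S\subseteq\{1,\dots,p\}$. A *test on $S$* is a function $\varphi$ of $x_S$ with values in $[0,1]$, read as the probability of a positive call. The optimal ROC curve of the panel is

$$R_S(u)=\max\{E_1\varphi:\ \varphi\text{ is a test on }S,\ E_0\varphi\le u\},$$

and $\mathrm{pAUC}(S,\alpha_1,\alpha_2)=\int_{\alpha_1}^{\alpha_2}R_S(u)\,du$. No score built from $X_S$ has an ROC curve above $R_S$.

We call a panel $T$ *$(k,\varepsilon,\alpha)$-saturated* if

$$R_T(u)\ge R_{T\cup S}(u)-\varepsilon\qquad\text{for all }|S|\le k\text{ and all }u\in[\alpha,1].\tag{1}$$

Since $R_{T\cup S}\ge R_S$, such a panel is within $\varepsilon$ of the best $k$ markers, even if these are chosen separately for each FPR.

### Model

The first assumption is that an additive score is optimal when all markers are used.

**(A1)** $\Lambda(x)=h\big(\sum_{j=1}^pF_j(x_j)\big)$, where $h\ge0$ is nondecreasing and the $F_j$ are real functions.

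Both $h$ and the $F_j$ are unknown. The link may jump, and all $p$ markers may contribute. This covers additive logistic models, and additive liability threshold models with population controls. A general link creates long-range dependence among cases even when the markers are independent among controls.

**(A2)** There is a known graph on $\{1,\dots,p\}$, of maximum degree at most $d$, such that $P_0(x_j\mid x_{-j})$ depends on $x_{-j}$ only through the neighbors of $j$. For a constant $K\ge1$ and all values of the arguments,

$$P_0(x_j\mid x_{-j})\le K\,P_0(x_j\mid x'_{-j}).$$

Fix an integer $\ell\ge1$. A *block* is a nonempty connected set $C$ of at most $\ell$ vertices, and $\partial C$ is the set of its outside neighbors. For a set $B$, let $\mathcal E_B\varphi=E_0[\varphi\mid X_{B^c}]$. This operator redraws the markers in $B$. The last assumption says that redrawing suitable blocks reduces, on average, the number of markers that a test needs.

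**(A3)** There is $\delta\in(0,1]$ with the following property. For all disjoint sets $T$ and $S\ne\emptyset$, there are

- a set $B\subseteq T^c$ with at most $|S|$ connected components, each a block, and
- a probability distribution $\lambda$ on subsets $S'\subseteq T^c$ with $\sum\lambda(S')|S'|\le(1-\delta)|S|$,

such that every test $\varphi$ on $S\cup T$ satisfies $\mathcal E_B\varphi=\sum\lambda(S')\varphi_{S'}$ for some tests $\varphi_{S'}$ on $S'\cup T$.

**Proposition 1.** *Under (A2), condition (A3) holds in the following cases.*

*(a) The graph has no edges. One can take $K=\ell=\delta=1$.*

*(b) For some $\rho\in[0,1]$ with $\rho d<1$, every $j$ satisfies $\sum_{x_j}\min_{x_{-j}}P_0(x_j\mid x_{-j})\ge1-\rho$. One can take $\ell=1$ and $\delta=(1-\rho d)/(d+1)$.*

*(c) The graph is a path. One can take $\ell=\lceil8K\rceil$ and $\delta=1/2$.*

The proof is in additional file 3. Case (b) describes a weakly dependent network. Case (c) describes a Markov chain along a chromosome, and it allows any finite $K$.

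### PanelBoost

#### Local tables

Let $C$ be a block, and let $A$ be an event determined by markers outside $C$. In the algorithm, $A$ consists of the subjects not yet flagged as positive. For each value $y$ of $X_{\partial C}$, put

$$\mu_C(x_C,y)=P_1(A,\ X_C=x_C,\ X_{\partial C}=y),$$

$$\nu_C(x_C,y)=P_0(x_C\mid y)\sum_{x'_C}\mu_C(x'_C,y).$$

Thus $\nu_C$ is the table that the unflagged cases would show if the block behaved as it does in controls. We compare the tables by the triangular discrimination

$$\Delta_C(A)=\sum_{x_C,y}\frac{(\mu_C-\nu_C)^2}{\mu_C+\nu_C},$$

with $0/0=0$ throughout.

#### PanelBoost algorithm

Given an integer $k\ge1$ and $\varepsilon,\alpha\in(0,1)$, set

$$L=\log\frac{2}{\alpha\varepsilon},\qquad \gamma=\frac1k\left(\frac{\varepsilon\delta}{92K^\ell}\right)^2.$$

Estimate each $P_0(x_C\mid y)$ once, by its conditional frequency $\hat P_0(x_C\mid y)$ among the controls. Divide the cases into batches of equal size.

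1. Start with $T_0=\emptyset$ and $G_0=0$, and let $A_0$ be the whole sample space.
2. For $t=1,\dots,\lfloor100L/\gamma\rfloor+1$:

   (a) For every block $C$ disjoint from $T_{t-1}$, compute the empirical versions $\hat\mu_C,\hat\nu_C,\hat\Delta_C$ from batch $t$ and $\hat P_0$, with $A=A_{t-1}$.

   (b) If no block has $\hat\Delta_C>\gamma/2$, go to step 3.

   (c) Take a block $C$ with the largest $\hat\Delta_C$, and form the weak classifier
   $$f_t=\log(1+r/4),\qquad r=\frac{\hat\mu_C-\hat\nu_C}{\hat\mu_C+\hat\nu_C}.$$

   (d) Update
   $$G_t=G_{t-1}+1_{A_{t-1}}f_t,\qquad A_t=\{G_t<2L\},\qquad T_t=T_{t-1}\cup C\cup\partial C.$$
3. Output the current panel $T$.

A subject whose score reaches $2L$ is flagged, and that score is not changed again. The algorithm never estimates $h$ or the $F_j$.

### Relationship between local tables and the ROC curve

Let $\pi$ be the smallest probability $P_0(X_{\partial C}=y)$ over all blocks and boundary values. For a graph without edges, $\pi=1$.

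**Theorem 1.** *Assume (A1)–(A3), and let $\beta\in(0,1)$. There is a constant $c$, depending only on $d,K,\ell,\delta,q$, for which the following holds. With independent samples of*

$$n_1\ge c\,k^3\varepsilon^{-6}L\log(2p/\beta)\ \text{ cases}\quad\text{and}\quad n_0\ge c\,\pi^{-1}k^2\varepsilon^{-4}\log(2p/\beta)\ \text{ controls},$$

*PanelBoost outputs, with probability at least $1-\beta$, a $(k,\varepsilon,\alpha)$-saturated panel of size*

$$|T|\le\frac{10^6\,\ell(d+1)K^{2\ell}}{\delta^2}\cdot\frac{k}{\varepsilon^2}\log\frac{2}{\alpha\varepsilon}.$$

*For fixed $d,\ell,q$, it uses $O(p(n_0+n_1))$ arithmetic operations.*

The bound on the panel size does not involve $p$, $q$, $\pi$, the link or the components. The number of controls does not involve $\alpha$. The guarantee therefore extends to FPRs far below $1/n_0$, where the empirical ROC curve has no resolution. This is possible because the FPR is controlled through the model for $P_0$.

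**Corollary 1.** *On the event in Theorem 1, every panel $S$ of at most $k$ markers and every range $0\le\alpha_1<\alpha_2\le1$ satisfy*

$$\mathrm{pAUC}(T,\alpha_1,\alpha_2)\ge\mathrm{pAUC}(S,\alpha_1,\alpha_2)-\varepsilon(\alpha_2-\alpha_1)-\max(\alpha-\alpha_1,0).$$

For the range $[0,\alpha_2]$, the choice $\alpha=\varepsilon\alpha_2$ loses at most $2\varepsilon$ in mean sensitivity.

Theorem 1 rests on the following inequality.

**Theorem 2.** *Assume (A1)–(A3), and let $\gamma>0$ be arbitrary. Let $A$ be determined by $X_T$, and suppose that $\Delta_C(A)\le\gamma$ for every block $C$ disjoint from $T$. Then, for every $S$ and every test $\varphi$ on $S\cup T$,*

$$E_1\big[1_A\{\varphi-E_0(\varphi\mid X_T)\}\big]\le\frac{46K^\ell}{\delta}\sqrt{|S|\gamma}.\tag{2}$$

In words, the unselected markers can be replaced by values simulated from the control distribution, at a small cost in sensitivity among the unflagged cases. Theorem 2 is proved in additional file 1, and Theorem 1 and Corollary 1 in additional file 2.

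When the markers are independent among controls, Lemma 2 in the proof gives the total variation bound

$$\|P_1-P_0\|_{\rm TV}\le23\Big(\sum_j\Delta_{\{j\}}\Big)^{1/2},$$

where $A$ is the whole space. A bound of this form is classical for two product measures. Under (A1), only the control distribution has to be a product.

## Results and Discussion

### Size of the panel

The next theorem shows that the order $k\log(1/\alpha)$ is necessary for saturation. It also shows that, for small $\varepsilon$, an efficient method needs more than $k$ markers merely to match the best $k$ at a single FPR.

**Theorem 3.** *Consider models that satisfy (A1) and have independent markers among controls.*

*(a) For every $k\ge1$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4]$, there is such a model with binary markers in which every $(k,\varepsilon,\alpha)$-saturated panel satisfies*

$$|T|>\frac{k\log(1/\alpha)}{3\varepsilon}-k.$$

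*(b) Fix $\alpha\in(0,1/4]$, $\varepsilon\in(0,1/3)$ and $0<c<\log\{1/(3\varepsilon)\}$. Suppose that $k$ and the model are given as input, with no bound on $q$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always finds a panel with $|T|\le ck$ and $R_T(\alpha)\ge\max_{|S|\le k}R_S(\alpha)-\varepsilon$.*

### Comparison with selection by the pAUC

We consider two rules, each given the exact distributions. The *pAUC filter* keeps the $N$ markers with the largest $\mathrm{pAUC}(\{j\},0,\alpha)$, following [1,2]. *Forward selection* adds, at each of $N$ steps, the marker that most increases the pAUC of the panel.

**Theorem 4.** *Let $k\ge2$, $N\ge1$ and $\alpha\in(0,1)$. There is a model satisfying (A1), with binary markers independent within both classes, in which some $k$ markers have sensitivity 1 at FPR $\alpha$, while both rules select a panel $T$ of $N$ markers with*

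$$R_T(\alpha)\le N\alpha^{1-1/k}+2\alpha.$$

For small $\alpha$, these rules can therefore need of order $\alpha^{-1+1/k}$ markers to reach sensitivity $1/2$. PanelBoost needs $O(k\log(1/\alpha))$ in the same models. The pAUC rewards a marker that immediately detects a few cases. It undervalues markers that move all cases part of the way toward detection. Theorems 3 and 4 are proved in additional file 4.

### Comparison with submodular selection

The submodularity established in [7] fails under arbitrarily weak dependence. Let $x_1,x_2\in\{-1,1\}$ and $0<\tau<1$, and take

$$P_0(x)=\frac{1+\tau x_1x_2}{4},\qquad\Lambda(x)=1+\frac{x_2-\tau x_1}{2}.$$

This model satisfies (A1)–(A3). Since $E_0(\Lambda\mid X_1)=1$, the first marker alone is indistinguishable from noise. Yet it strictly increases the AUC when added to the second, because $\Lambda$ is not a function of $x_2$.

When markers are independent within both classes and only the full AUC matters, the guarantee of [7] has a better dependence on $\varepsilon$. Theorem 1 adds dependent markers, an unknown link and simultaneous control at all FPRs of at least $\alpha$, with a finite-sample bound.

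### Limitations

The numerical constants are large, and we make no claim about performance in small samples. The upper and lower bounds on the panel size differ in their dependence on $\varepsilon$. We do not know whether an efficient method needs the factor $\log(1/\alpha)$ when it only has to match $R_S$, rather than $R_{T\cup S}$.

The score $G_t$ is a device for selection and need not attain $R_T$. When the markers are independent among controls, $E_0(\Lambda\mid X_T)$ is a nondecreasing function of $\sum_{j\in T}F_j$, so an additive score attains $R_T$. Under dependence, the optimal score on $T$ may contain interactions. We have not bounded the cost of fitting it.

Monotonicity is essential to the method. A nonmonotone link can encode the parity of $k$ fair bits, and then every table on fewer than $k$ markers is the same in both classes.

## Conclusions

Suppose that the likelihood ratio is monotone in an additive score, and that the discrete markers satisfy (A2) and (A3) among controls. Then marker selection for the pAUC needs no search over subsets. Boosting on local tables finds one panel that nearly matches every panel of $k$ markers at all FPRs of at least $\alpha$. For fixed accuracy and dependence constants, its size has the smallest order that can guarantee saturation. This supplies a provable selection stage for the program of Komori and Eguchi [1].

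## Additional material

### Additional file 1: Proof of Theorem 2

For $M>0$, write $\chi(z)=\max\{-1,\min(1,z/M)\}$. We use Khintchine's inequality [17]: independent uniform signs $\sigma_i$ and real numbers $a_i$ satisfy $E|\sum\sigma_ia_i|\ge\|a\|_2/\sqrt2$.

**Lemma 1.** *Let $V_1,\dots,V_s$ be independent real variables, each with finitely many values. Let $V'$ be an independent copy of $V$, and put $a=V-V'$. Let $g=H(\sum V_i)$ with $H$ nondecreasing. Suppose that either*

*(i) $\sum_i\min_zE\chi(V_i-z)^2\ge4$, or*

*(ii) every nonzero value of every $a_i$ has absolute value at least $M$.*

*Then $E|g-Eg|\le4\sqrt2\sum_iE[\chi(a_i)g]$.*

*Proof.* Put $g'=H(\sum V'_i)$, and condition on the unordered pairs $\{V_i,V_i'\}$. We can write $a_i=\sigma_i|a_i|$ with independent uniform signs. The sum $\sum(V_i+V_i')$ is now fixed. Hence $g-g'=W(D)$, where $D=\sum a_i$ and $W$ is odd and nondecreasing.

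The numbers $c_i=E_\sigma[\sigma_iW(D)]$ are nonnegative, and $|W(D)|$ is a nondecreasing function of $|D|$. Chebyshev's association inequality and Khintchine's inequality give

$$\sum_i|a_i|c_i=E_\sigma\big[|D||W(D)|\big]\ge E_\sigma|D|\;E_\sigma|W(D)|\ge\frac{\|a\|_2}{\sqrt2}E_\sigma|W(D)|.$$

If $\|a\|_2\ge M$, then $|a_i|/\|a\|_2\le|\chi(a_i)|$. Averaging over the pairs and using $c_i\ge0$, we obtain

$$E\big[|g-g'|;\ \|a\|_2\ge M\big]\le\sqrt2\sum_iE[\chi(a_i)(g-g')]=2\sqrt2\sum_iE[\chi(a_i)g].\tag{3}$$

It remains to treat the event $\|a\|_2<M$. Under (ii), it forces $a=0$ and hence $g=g'$. Under (i), note that it implies $\sum\chi(a_i)^2<1$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$,

$$P(\|a\|_2<M\mid V)\le e\prod_iE\big[e^{-\chi(a_i)^2}\mid V\big]\le e^{1-4(1-e^{-1})}<\tfrac14.$$

The same holds given $V'$. As $|g-g'|\le|g-Eg|+|g'-Eg|$, in either case

$$E\big[|g-g'|;\ \|a\|_2<M\big]\le\tfrac12E|g-Eg|.$$

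Add this to (3) and use $E|g-Eg|\le E|g-g'|$. ∎

**Lemma 2.** *Assume (A1) and (A2). Let the connected components $C_1,\dots,C_s$ of $B$ be blocks, let $A$ be determined by $X_{B^c}$, and put $g=1_A\Lambda$. Then*

$$E_0|g-\mathcal E_Bg|\le46K^\ell\Big(\sum_i\Delta_{C_i}(A)\Big)^{1/2}.$$

*Proof.* Write $\kappa=K^\ell$, $\Delta_i=\Delta_{C_i}(A)$ and $\Delta=\sum\Delta_i$. The left side is at most 2, so we may assume $\Delta\le1$.

Because $P_0$ is positive, (A2) implies the global Markov property. Given $X_{B^c}$, the $X_{C_i}$ are therefore independent, and each conditional law depends only on $X_{\partial C_i}$. For every block $C$,

$$\kappa^{-1}P_0(x_C)\le P_0(x_C\mid y)\le\kappa P_0(x_C).\tag{4}$$

To see this, expand both probabilities by the chain rule. Each factor is an average of full conditional probabilities, so corresponding factors differ by a factor of at most $K$.

We next choose one scale $M$ that works for every value of $X_{B^c}$. Put

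$$V_i=\sum_{j\in C_i}F_j(X_j),\qquad v_i=\min_zE_0\chi(V_i-z)^2.$$

Each $v_i$ is continuous in $M$ and tends to 0 as $M\to\infty$. Start with $M$ smaller than every nonzero difference between two values of any $V_i$. If $\sum v_i\le4\kappa$, keep this $M$, so that (ii) holds. Otherwise increase $M$ until $\sum v_i=4\kappa$. By (4), condition (i) then holds for every conditional law given $X_{B^c}$. In both cases $\sum v_i\le4\kappa$.

Given $X_{B^c}$, the variable $g$ is a nondecreasing function of $\sum V_i$. Applying Lemma 1 conditionally and averaging gives

$$E_0|g-\mathcal E_Bg|\le4\sqrt2\sum_iE_0[\psi_ig],\tag{5}$$

where

$$\psi_i(x_{C_i},y)=\sum_{x'_{C_i}}P_0(x'_{C_i}\mid y)\,\chi\big(V_i(x_{C_i})-V_i(x'_{C_i})\big).$$

We have $|\psi_i|\le1$, and $E_0(\psi_i\mid y)=0$ because $\chi$ is odd. Jensen's inequality, the bound $\chi(z-z')^2\le2\chi(z)^2+2\chi(z')^2$ and (4) give $E_0(\psi_i^2\mid y)\le4\kappa v_i$.

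Let $\mu,\nu$ be the local tables of $C_i$. Then $\sum\nu\psi_i=0$ and $\sum\nu\psi_i^2\le4\kappa v_i$. In every cell,

$$\mu+\nu\le4\nu+\frac{(\mu-\nu)^2}{\mu+\nu}.$$

The Cauchy–Schwarz inequality now yields

$$E_0[\psi_ig]=\sum(\mu-\nu)\psi_i\le\Big\{\Delta_i\sum(\mu+\nu)\psi_i^2\Big\}^{1/2}\le\{\Delta_i(16\kappa v_i+\Delta_i)\}^{1/2}.$$

By a second application, the right side of (5) is at most

$$4\sqrt2\,\{\Delta(64\kappa^2+\Delta)\}^{1/2}\le4\sqrt{130}\,\kappa\sqrt\Delta\le46\kappa\sqrt\Delta.\qquad∎$$

*Proof of Theorem 2.* We may assume that $S$ is disjoint from $T$. Put $g=1_A\Lambda$. The left side of (2) is the linear functional

$$\mathcal D(\varphi)=E_0\big[\{\varphi-E_0(\varphi\mid X_T)\}g\big],$$

which vanishes for tests on $T$. Let $\Gamma$ be the supremum of $\mathcal D(\varphi)/\sqrt{|S|}$ over nonempty $S\subseteq T^c$ and tests $\varphi$ on $S\cup T$. If there is no such $S$, there is nothing to prove. Otherwise $0\le\Gamma\le1$.

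Fix $S$ and $\varphi$, and take $B$ and $\lambda$ from (A3). Since $T\subseteq B^c$,

$$\mathcal D(\varphi)=E_0[\varphi(g-\mathcal E_Bg)]+\mathcal D(\mathcal E_B\varphi).$$

The function $g-\mathcal E_Bg$ has mean zero and $0\le\varphi\le1$. So the first term is at most $\frac12E_0|g-\mathcal E_Bg|$, which Lemma 2 bounds by $23K^\ell\sqrt{|S|\gamma}$. By (A3) and Jensen's inequality,

$$\mathcal D(\mathcal E_B\varphi)\le\Gamma\sum\lambda(S')\sqrt{|S'|}\le\Gamma\sqrt{(1-\delta)|S|}.$$

Hence $\Gamma\le23K^\ell\sqrt\gamma+(1-\delta/2)\Gamma$, which gives (2). ∎

### Additional file 2: Proof of Theorem 1 and Corollary 1

**Accuracy of the tables.** Put $\eta=\gamma/100$. A local table has at most $Q=q^{\ell(d+1)}$ cells. There are at most $J=p(d+1)^{2\ell}$ blocks, since each is traced by a walk of at most $2\ell$ steps. Every update adds a marker, so there are at most $p+1$ rounds.

Consider an empirical distribution of $n$ draws on at most $Q+1$ categories. By Hoeffding's inequality and a union bound over events, its $L^1$ error exceeds $\eta$ with probability at most $2^{Q+1}e^{-n\eta^2/2}$. Let

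$$n=\left\lceil2\eta^{-2}\left\{Q+1+\log\frac{4JQ(p+1)}{\beta}\right\}\right\rceil.$$

For a suitable $c$, each batch has at least $n$ cases, and $n_0\ge2n/\pi$. The event $A_{t-1}$ is chosen independently of batch $t$. By the Chernoff bound, a given boundary value occurs in at least $n$ controls except with probability $e^{-n/4}$. Thus, with probability at least $1-\beta$,

$$\|\hat\mu_C-\mu_C\|_1\le\eta,\qquad\|\hat P_0(\cdot\mid y)-P_0(\cdot\mid y)\|_1\le\eta\tag{6}$$

in every round, for every block considered and every boundary value. Fix data satisfying (6). All expectations below refer to a new subject.

From (6), $\|\hat\nu_C-\nu_C\|_1\le2\eta$. Both partial derivatives of $(z-z')^2/(z+z')$ lie in $[-3,1]$. Therefore

$$|\hat\Delta_C-\Delta_C|\le9\eta\le\gamma/2.\tag{7}$$

**Number of rounds.** Consider an update with block $C$, and drop the subscript. For each $y$, the tables $\hat\mu$ and $\hat\nu$ have the same sum over $x_C$. It follows that

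$$\sum_{x_C}\hat\mu r=-\sum_{x_C}\hat\nu r=\frac12\sum_{x_C}(\hat\mu+\hat\nu)r^2.\tag{8}$$

We have $|f_t|\le1/3$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/4$. Hence

$$E_1(G_t-G_{t-1})=\sum\mu f_t\ge\frac{\hat\Delta}{8}-\frac{\hat\Delta}{16}-\frac\eta3\ge\frac\gamma{40}.$$

Scores are frozen once they reach $2L$, so $G_t\le2L+1/4\le5L/2$. There are therefore at most $100L/\gamma$ updates, and the algorithm stops through step 2(b). Each update adds at most $\ell(d+1)$ markers, which proves the size bound. Each subject is processed in $O(p)$ operations, which gives the running time.

**False positives from flagging.** By (8), $\sum_{x_C}\hat P_0(x_C\mid y)r(x_C,y)\le0$. This also holds when the tables vanish at $y$, because then $r=0$. With (6), we get

$$E_0(e^{f_t}\mid X_{C^c})\le1+\eta/4.$$

Both $G_{t-1}$ and $A_{t-1}$ depend only on $X_{T_{t-1}}$, and $C$ is disjoint from $T_{t-1}$. By induction, $E_0e^{G_t}\le e^{t\eta/4}\le e^{L/4}$. Markov's inequality shows that the final event $A$ satisfies

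$$P_0(A^c)\le e^{L/4-2L}\le\alpha\varepsilon/2.\tag{9}$$

**Saturation.** By the stopping rule and (7), $\Delta_C(A)\le\gamma$ for every block disjoint from the final panel $T$. Let $|S|\le k$ and $u\ge\alpha$, and let $\varphi$ be a test on $S\cup T$ with $E_0\varphi\le u$. Define a test on $T$ by

$$\varphi^*=1_{A^c}+1_AE_0(\varphi\mid X_T).$$

By (9), $E_0\varphi^*\le u(1+\varepsilon/2)$. By Theorem 2 and the choice of $\gamma$, $E_1\varphi^*\ge E_1\varphi-\varepsilon/2$. The test $\varphi^*/(1+\varepsilon/2)$ thus has FPR at most $u$ and sensitivity at least $E_1\varphi-\varepsilon$. This proves (1).

Corollary 1 follows by integration, using $R_S-R_T\le1$ below $\alpha$. ∎

### Additional file 3: Proof of Proposition 1

**Parts (a) and (b).** Part (a) is part (b) with $d=\rho=0$. For (b), choose $B\subseteq S$ with no adjacent vertices and $|B|\ge|S|/(d+1)$. Given $X_{B^c}$, the markers in $B$ are independent. Each conditional law is a mixture that puts weight $1-\rho$ on a fixed law and weight $\rho$ on a law depending on the neighbors.

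Choose between these two laws by independent coins. Let $S'$ consist of $S\setminus B$ and the neighbors outside $T$ of those markers that use the second law. Given the coins, the average of $\varphi$ over the redrawn markers is a test on $S'\cup T$. Finally,

$$E|S'|\le|S|-(1-\rho d)|B|\le(1-\delta)|S|.$$

**Part (c).** Number the vertices along the path. Fix a residue $s$ modulo $\ell$, and call the vertices congruent to $s$ *separators*. Delete the separators and $T$. Let $B$ be the union of the remaining intervals that meet $S$. These are blocks, and there are at most $|S|$ of them.

By (A2), the law of $X_j$ given any set of other markers is at least $1/K$ times its marginal law. We can therefore draw from it by tossing a coin with heads probability $1/K$. On heads we use the marginal law, and on tails the residual law.

Redraw each interval in three stages, always conditioning on the outside and on the values already drawn.

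1. If its left end adjoins a separator, draw markers from the left up to and including the first head.
2. If its right end adjoins a separator, do the same from the right among the markers not yet drawn.
3. Draw any remaining markers jointly.

Every step uses the exact conditional law. By induction on the number of undrawn markers, the procedure has the correct joint law.

Call $j$ *exposed* if an end of its interval adjoins a separator and all coins from that end through $j$ are tails. Fix the coins. By the Markov property, the joint law of the unexposed markers depends only on $x_T$, since heads shield them from the separators.

Let $S'$ contain the separators in $S$. For each exposed $j\in S$, add the separators outside $T$ that adjoin its interval, of which there are at most two. Given the coins, the average of $\varphi$ is a test on $S'\cup T$.

If $j-s\equiv o\pmod\ell$ with $1\le o<\ell$, then $j$ is exposed with probability at most $(1-1/K)^o+(1-1/K)^{\ell-o}$. Averaged over $s$, the expected contribution of each $j\in S$ to $|S'|$ is at most

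$$\frac{1+4(K-1)}{\ell}\le\frac12.$$

Some residue therefore gives $E|S'|\le|S|/2$. ∎

### Additional file 4: Proof of Theorems 3 and 4

**Theorem 3(a).** Put $\tau=-k^{-1}\log(1-2\varepsilon)$, so that $\tau\le3\varepsilon/k$. Take $p\ge\tau^{-1}\log(1/\alpha)$ independent binary markers with $P_0(X_j=1)=e^{-\tau}$ and $P_1(X_j=1)=1$. Then (A1) holds with a step link, and $R_T(u)=\min(1,ue^{\tau|T|})$.

Suppose that $|T|+k\le\tau^{-1}\log(1/\alpha)$. Choose a set $S$ of $k$ further markers, and put $u=e^{-\tau(|T|+k)}\ge\alpha$. Then $R_{T\cup S}(u)=1$ and $R_T(u)=1-2\varepsilon$, so $T$ is not saturated. ∎

**Theorem 3(b).** We use the theorem of Dinur and Steurer [18]: for every fixed $\xi>0$, it is NP-hard to approximate set cover within $1-\xi$ times the natural logarithm of the instance size.

Take $p$ sets covering $\{1,\dots,m\}$. By adding copies of singletons, which does not change the optimum, we may assume that each element lies in exactly $r$ sets. Fix a positive rational $\zeta\le\min(\alpha,\varepsilon/8)$, and put $\theta=\zeta/\{2(m+1)^p\}$.

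Marker $j$ takes as its value either 0 or an element $i$ of set $j$. Among controls the markers are independent, with

$$P_0(X_j=i)=\theta^{rm^2+i^2}.$$

Put $F_j(0)=0$ and $F_j(i)=rm+i$, and define

$$U_i=\Big\{\sum_jF_j\ge r(rm+i)\Big\},\qquad\Lambda=\frac1m\sum_{i=1}^m\frac{1_{U_i}}{P_0(U_i)}.$$

This satisfies (A1). The probabilities $P_0(U_i)$ are computed by convolution, so the model can be written down in polynomial time.

Let $x^{(i)}\in U_i$ be the point with value $i$ at the $r$ sets containing $i$, and 0 elsewhere. Put $w_i=r(rm^2+i^2)$. Then $P_0(x^{(i)})\ge\theta^{w_i}(1-pm\theta)\ge\theta^{w_i}/2$. Every other point of $U_i$ has probability at most $\theta^{w_i+1}$, for the following reasons.

- A point with fewer than $r$ nonzero values has score at most $r^2m-m$, so it is not in $U_i$.
- A point of $U_i$ with exactly $r$ nonzero values $i_1,\dots,i_r$ has $\sum i_l\ge ri$. Hence $\sum i_l^2\ge ri^2+1$, unless the point is $x^{(i)}$.
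- With more than $r$ nonzero values, the exponent of $\theta$ is at least $(r+1)(rm^2+1)\ge w_i+1$.

There are at most $(m+1)^p$ points. Thus $P_0(x^{(i)}\mid U_i)\ge1-\zeta$, and so $P_1(x^{(i)})\ge(1-\zeta)/m$. Also $P_0(X\ne0)\le\zeta$.

If $S$ is a cover, the test $1\{x_S\ne0\}$ shows that $R_S(\alpha)\ge1-\zeta$. Now suppose that $T$ leaves a fraction $w$ of the elements uncovered. Every test on $T$ with FPR at most $\alpha$ has $\varphi(0)\le\alpha/(1-\zeta)\le1/2$. Therefore

$$R_T(\alpha)\le1-(1-\zeta)w/2.$$

When a cover of size $k$ exists, the supposed algorithm thus finds at most $ck$ sets with $w\le2(\varepsilon+\zeta)/(1-\zeta)\le3\varepsilon$. Repeat it on the uncovered elements, and try each $k$. This approximates set cover within the factor

$$c\left(1+\frac{\log m}{\log\{1/(3\varepsilon)\}}\right),$$

which contradicts [18] unless $\mathrm P=\mathrm{NP}$. ∎

**Theorem 4.** Put $b=\alpha^{1-1/k}$. Take binary markers of two kinds, independent within both classes:

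- $k$ useful markers, with $P_1(X_j=1)=1$ and $P_0(X_j=1)=\alpha^{1/k}$;
- $N$ decoys, with $P_1(X_j=1)=b$ and $P_0(X_j=1)=\theta$.

To verify (A1), let $F_j$ be the marginal log likelihood ratio, with $-\infty$ replaced by a sufficiently negative number. Let $h$ be the exponential function, set to zero below a suitable threshold. The useful markers together have sensitivity 1 at FPR $\alpha$.

Let $\theta\to0$. In a panel with $i$ decoys, the event that some decoy is positive has control probability tending to 0 and case probability $1-(1-b)^i$. It is independent of the useful markers in both classes. For $0<u\le\alpha$, the miss rate $1-R(u)$ therefore tends to $(1-b)^i(1-u)$ with no useful marker, and to $(1-b)^i(1-u\alpha^{-1/k})$ with one.

Start from a panel of $i<N$ decoys, and average the limiting miss rate over $[0,\alpha]$. Adding a decoy gives $(1-b)^{i+1}(1-\alpha/2)$. Adding a useful marker gives $(1-b)^i(1-b/2)$, which is strictly larger.

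For sufficiently small $\theta$, forward selection thus chooses only decoys. The comparison at $i=0$ shows that the filter does the same. Finally, a test on the $N$ decoys with FPR at most $\alpha$ has sensitivity at most

$$P_1(X_T\ne0)+\varphi(0)\le Nb+\frac{\alpha}{(1-\theta)^N}\le Nb+2\alpha.\qquad∎$$
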